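\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,bm}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{A\hspace{-.1cm}}
\newcommand{\prm}{{\bm\theta}}
\newcommand{\grd}{\nabla}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bp}{{\bm p}}
\newcommand{\be}{{\bm e}}
\newcommand{\bg}{{\bm g}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cO}{{\cal O}}
\newcommand{\LH}{\bar L_H}

\begin{document}
\title{Sharp Convergence Radius and Rate of the SUCAG Method\\ under Unbounded Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much delay the \emph{Stochastic Unbiased Curvature-aided Gradient} (SUCAG) method tolerates on strongly convex finite sums. Wai, Freris, Nedi\'c and Scaglione proved linear convergence when the delay at iteration $k$ is $\cO(k^{1/4})$. We prove convergence for every sequence that activates each component infinitely often, from a ball whose radius is an explicit function of the delays. For ill-conditioned problems this radius is optimal up to an absolute constant. It allows any initial point when the delays are $o(k)$, and it relaxes the earlier initialization-dependent bound on the step size by the square of the condition number.

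We also find the worst-case number of correct digits, up to constant factors, for every activation sequence. With delays up to $\alpha k$, the method has the full gradient rate if $\alpha<1/2$ and converges linearly if $\alpha=1/2$. If $\alpha>1/2$, the error is $\exp(-\Theta(k^p))$ with $p=\log 2/\log\frac1{1-\alpha}$, and no deterministic second-order method has a better exponent.
\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{equation}\label{eq:opt}
\min_{\prm\in\RR^d}\ F(\prm):=\frac1N\sum_{i=1}^N f_i(\prm),
\end{equation}
where the $f_i$ are convex with Lipschitz Hessians, and $F$ is smooth and strongly convex with condition number $\kappa$. Agent $i$ holds $f_i$, and one agent is active per iteration. What is known about the other agents is out of date. We write $m_k$ for the age of the oldest information used at iteration $k$. When the active agent follows a random walk, or when agents go offline, $m_k$ is unbounded.

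Such delays are expensive for first-order methods. Wu \emph{et al.}~\cite{wu} showed that with $m_k=\cO(k^a)$, $0<a<1$, the incremental aggregated gradient method has error $\exp(-\Theta(k^{1-a}))$ in the worst case. When $m_k$ is proportional to $k$, the error decays only polynomially; see also~\cite{fj}. Curvature information helps. The CIAG method~\cite{ciag} and its accelerated version~\cite{aciag} correct old gradients with old Hessians. Under bounded delays and near the solution, they match the rates of their full gradient counterparts. The closest work to ours is that of Wai, Freris, Nedi\'c and Scaglione~\cite{sucag}, who introduced SUCAG. Their main theorem gives linear convergence for $m_k=\cO(k^{1/4})$, with a step size that shrinks with $\kappa^2$ and with the initial error. We know of no later result that allows faster growing delays for these methods.

This paper replaces both restrictions by sharp ones, for the same iteration and the same class of functions. One number $\Lambda$ computed from the delays governs the radius of convergence, and one integer sequence $\{D_k\}$ governs the rate. Theorem~\ref{thm:main} gives the upper bounds and Theorem~\ref{thm:lower} the matching lower bounds. In particular, the threshold for linear convergence is $m_k\approx k/2$.\vspace{.1cm}

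\textbf{Notation}. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The Bregman divergence of $f$ is $B_f(\by,\bx):=f(\by)-f(\bx)-\langle\grd f(\bx),\by-\bx\rangle$. Logarithms are natural.

\subsection{Overview of Related Techniques}
A Hessian-corrected gradient has an error that is quadratic in the distance travelled since the last evaluation. This fact drives the analyses in \cite{ciag,aciag,sucag}, as well as those of SVRG2~\cite{gower} and the incremental Newton method of~\cite{nim}. Near the solution we use it in the same way, through a delayed scalar inequality.

Far from the solution we need a finer estimate. We use the second-order self-bounding inequality of Zhang, Chen, Li and Zhang~\cite[Lemma 5.1]{zhang}, stated as \eqref{eq:self} below. They used it to obtain near-optimal oracle complexity with independent sampling and periodic full evaluations, neither of which is available here. We apply it along the segment from an iterate to its proximal point, and charge the errors to the decrease of the gap between $F$ and its Moreau envelope. The envelope itself is a familiar potential function; see, e.g., \cite{davis}. Our lower bound for general methods is a resisting-oracle argument of the kind behind the $\log\log(1/\epsilon)$ bound in~\cite{ass}.

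\section{The SUCAG method}
Let $i_k$ be the agent active at iteration $k\ge0$. Let $\tau_i^{k-1}$ be the last iteration before $k$ at which agent $i$ was active, or $0$ if there is none. With a fixed step size $\gamma$, the method of~\cite{sucag} is
\begin{equation}\label{eq:sucag}
\begin{split}
\prm^{k+1}&=\prm^k-\gamma\Big(\grd f_{i_k}(\prm^k)-\bg_{i_k}^k+\frac1N\sum_{i=1}^N\bg_i^k\Big),\\
\bg_i^k&:=\grd f_i(\prm^{\tau_i^{k-1}})+\grd^2f_i(\prm^{\tau_i^{k-1}})(\prm^k-\prm^{\tau_i^{k-1}}).
\end{split}
\end{equation}
We call $\prm^{\tau_i^{k-1}}$ the \emph{anchor} of agent $i$ at iteration $k$. All anchors start at $\prm^0$, which costs one preliminary visit to each agent.\footnote{The pseudocode in \cite{sucag} starts with zero memory, but the proof there treats every $\bg_i^k$ as a Taylor expansion at an iterate. We follow the proof. With zero memory, even a run started at the solution would in general leave it.}

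\subsection{Distributed Implementation and Delays}
The average in \eqref{eq:sucag} is affine in $\prm^k$, and the active agent can update its coefficients locally. The method can therefore be run by passing a token through a network~\cite{sucag}. The network enters our analysis only through
\[
m_k:=\max_i\,(k-\tau_i^{k-1}),\qquad \sigma_k:=k-m_k .
\]
Note that $m_0=0$, that $1\le m_k\le k$ for $k\ge1$, and that $\sigma_k$ is non-decreasing. Our theorems hold for each activation sequence separately.

\section{Convergence Analysis}
The first three assumptions are those of~\cite{sucag}. The fourth replaces their growth condition on $m_k$.
\begin{Assumption}\label{a1}
Every $f_i$ is convex and has an $\LH$-Lipschitz Hessian, where $\LH>0$.
\end{Assumption}
\begin{Assumption}\label{a2}
The gradient $\grd F$ is $L$-Lipschitz.
\end{Assumption}
\begin{Assumption}\label{a3}
The function $F$ is $\mu$-strongly convex, where $0<\mu<L$.
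\end{Assumption}
\begin{Assumption}\label{a4}
Every agent is active infinitely often. Equivalently, $\sigma_k\to\infty$.
\end{Assumption}
Let $\prm^\star$ solve \eqref{eq:opt}, and put
\[
\kappa:=L/\mu,\quad \rho:=1-\gamma\mu,\quad r_k:=\|\prm^k-\prm^\star\|,\quad R:=r_0,\quad Q:=\LH R/\mu .
\]
For $\gamma\le2/(\mu+L)$, $\rho$ is the worst-case contraction factor of the full gradient method. Define
\begin{equation}\label{eq:Lambda}
\Lambda:=\sup_{k\ge1}\ \rho^{k-m_k}\frac{(1-\rho^{m_k})^2}{1-\rho^k},\qquad
D_0:=1,\quad D_{k+1}:=\min\{D_k+1,\ 2D_{k-m_k}\}.
\end{equation}
With $\lambda:=-\log\rho$, the $k$th term of the supremum equals $4\sinh^2(\lambda m_k/2)/(\rho^{-k}-1)$, so it increases with $m_k$. We always have $\gamma\mu\le\Lambda\le1$.

\begin{Theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let A\ref{a1}--A\ref{a4} hold, and suppose that
\begin{equation}\label{eq:cond}
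\text{\rm(a)}\ \ 0<\gamma\le\frac1L\ \text{ and }\ Q\Lambda\le c,\qquad\text{or}\qquad
\text{\rm(b)}\ \ 0<\gamma\le\frac2{\mu+L}\ \text{ and }\ Q<\frac14 .
\end{equation}
\begin{enumerate}
\item The iterates converge to $\prm^\star$, and $r_k=\cO(q^{D_k})$ for some $q\in(0,1)$.
\item If $\limsup_k m_k/k<1/2$, then $r_k=\cO(\rho^k)$.
\item If {\rm(a)} holds, $\gamma\mu\le1/2$, and $\gamma\LH R\sum_{k:\,\gamma\mu m_k>1}\rho^{k-2m_k}\le1/100$, then
\[
\|\prm^k-\prm^\star\|\le3(1-\gamma\mu)^k\|\prm^0-\prm^\star\|\qquad\text{for all }k\ge0 .
\]
\end{enumerate}
\end{Theorem}
In parts 1 and 2, $q$ and the implied constants may depend on the run. Our proof gives $c=2\cdot10^{-15}$. We have not optimized it, and the comparisons below are up to absolute constants.

\begin{Theorem}\label{thm:lower}
Let $N\ge2$. Each problem below has $d=1$ and satisfies A\ref{a1}--A\ref{a3}.
\begin{enumerate}
\item Let $\mu,L,\LH$ be given with $\kappa\ge66N$, and let $\gamma=1/L$. Let $\bar m_k=k$ for $k\le66N$ and $\bar m_{k+1}-\bar m_k\in\{0,1\}$ for all $k$. Define $\bar\Lambda$ by \eqref{eq:Lambda} with $\bar m_k$ in place of $m_k$. There are a problem, an initial point with $Q\bar\Lambda\le3000$, and an activation sequence with bounded delays $m_k\le\bar m_k$ for which SUCAG does not converge.
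\item For every $\gamma>0$ there is a problem with $\gamma\le1/L$ and $\theta^\star=0$ such that, for every activation sequence and every $\theta^0\in(0,1]$, we have $r_k\ge(\theta^0/(64N))^{D_k}$ for all $k$.
\item Let $\alpha\in(1/2,1)$ and $p=\log2/\log\frac1{1-\alpha}$. There are $\zeta\in(0,1)$ and an activation sequence with $m_k\le\alpha k+2N$ with the following property. Consider any deterministic method that is given the value, gradient and Hessian of every $f_i$ at $\theta^0=1$, and those of $f_{i_k}$ at one point of its choice at iteration $k$. On some problem with $Q<1/4$, its estimate after $k$ iterations has error at least $\zeta^{k^p}$ for infinitely many $k$.
\end{enumerate}
\end{Theorem}
We now draw some consequences. The elementary estimates \eqref{eq:profiles}--\eqref{eq:Dk} are proved in Appendix~\ref{app:step}.

First, in the setting of Theorem~\ref{thm:lower}(1), the radius of guaranteed convergence is $\Theta(\mu/(\LH\bar\Lambda))$ for every delay bound $\{\bar m_k\}$. For $K\ge1$ and $a,\alpha\in[0,1)$ we have, with absolute constants,
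\begin{equation}\label{eq:profiles}
\Lambda=\begin{cases}
\cO(\gamma\mu K)&\text{if } m_k\le K^{1-a}k^a,\ a\le1/2,\\
\cO((\gamma\mu K)^{2-2a})&\text{if } m_k\le K^{1-a}k^a,\ a\ge1/2,\\
\cO(\gamma\mu K+\alpha^2)&\text{if } m_k\le K+\alpha k .
\end{cases}
\end{equation}
For $66N\le K\le\kappa$ and $\gamma=1/L$, the terms $k\approx K$ and $k\approx\kappa$ show that $\bar\Lambda$ has exactly these orders. Thus delays that grow like $\sqrt k$ cost no more than bounded ones. The last line shows that if $m_k=o(k)$, then every initial point satisfies \eqref{eq:cond}(a) for all small $\gamma$. Moreover, for an absolute constant $c'>0$, if $m_k\le\sqrt{Kk}$, then
\begin{equation}\label{eq:step}
\gamma\le\min\Big\{\frac1L,\ \frac{c'}{K(\mu+\LH R)}\Big\}\quad\Longrightarrow\quad r_k\le3\rho^kR\ \text{ for all }k .
\end{equation}

The delay assumption of~\cite{sucag} is the case $a=1/4$, with $K=e^{c_0/3}$ in their notation. Their Theorem~1 requires, among other conditions, $\gamma=\cO(1/(K^3\kappa^2\LH R))$. Condition (a) asks only for $\gamma=\cO(1/(K\LH R))$, which is larger by the factor $K^2\kappa^2$. For $\gamma>1/L$ their requirement implies (b). Their asymptotic factor $1-2\gamma\mu L/(\mu+L)$ for $r_k^2$ is never smaller than our $\rho^2$.

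Second, Theorem~\ref{thm:main}(1) and Theorem~\ref{thm:lower}(2) give an exact criterion. An activation sequence guarantees linear convergence under \eqref{eq:cond} \emph{if and only if} $\liminf_kD_k/k>0$. For $0<\alpha<1$,
\begin{equation}\label{eq:Dk}
m_k\le K+\alpha k\ \text{ for all }k\quad\Longrightarrow\quad D_k=\Omega(k^p),\qquad p=\min\Big\{1,\ \frac{\log2}{\log\frac1{1-\alpha}}\Big\}.
\end{equation}
So linear convergence persists up to and including $\alpha=1/2$. Beyond that point, Theorem~\ref{thm:lower}(3) shows that SUCAG attains the best exponent of any deterministic method.

Third, for random activations it is the mean time between activations that matters.
\begin{Corollary}\label{cor}
{\rm(i)} Let A\ref{a1}--A\ref{a3} and \eqref{eq:cond} hold. If every agent is active with a positive limiting frequency, then $r_k=\cO(\rho^k)$. {\rm(ii)} If the times between the activations of some agent are i.i.d.\ with infinite mean, then almost surely SUCAG does not converge linearly on the problem of Theorem~\ref{thm:lower}(2).
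\end{Corollary}
To see this, let $t_n$ be the $n$th activation time of an agent. In case (i), $t_{n+1}/t_n\to1$, so $m_k=o(k)$. For (ii) we use a theorem of Kesten~\cite{kesten}: positive i.i.d.\ variables $X_n$ with infinite mean satisfy $\limsup_nX_n/(X_1+\dots+X_{n-1})=\infty$ almost surely. Hence $\liminf_nt_{n-1}/t_n=0$. Since $D_{t_n+1}\le2(\sigma_{t_n}+1)\le2(t_{n-1}+1)$, we get $\liminf_kD_k/k=0$.

An agent whose gaps are i.i.d.\ with finite mean has a positive frequency almost surely, whereas $m_k=\cO(k^{1/4})$ would require a fourth moment. Case (i) also covers the random walk on any connected graph.

\subsection{Proof of Theorem~\ref{thm:main}}
We show that the iterates keep pace with the full gradient bound until they are close to $\prm^\star$, and then analyze a scalar inequality. The lemmas are proved in the appendix.

Replacing $f_i$ by $\gamma f_i$ leaves $\rho,Q,\Lambda$ and the iterates unchanged. We therefore assume $\gamma=1$, and write $M$ for the rescaled $\LH$. Let
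\[
E_i(\by,\bx):=\grd f_i(\by)-\grd f_i(\bx)-\grd^2f_i(\bx)(\by-\bx).
\]
Then \eqref{eq:sucag} reads
\begin{equation}\label{eq:err}
\prm^{k+1}=\prm^k-\grd F(\prm^k)-\be^k,\qquad
\be^k:=E_{i_k}(\prm^k,\prm^{\tau_{i_k}^{k-1}})-\frac1N\sum_{i=1}^NE_i(\prm^k,\prm^{\tau_i^{k-1}}).
\end{equation}
Since $\|{\bm I}-\grd^2F\|\le\rho$ and $\|E_i(\by,\bx)\|\le\frac M2\|\by-\bx\|^2$, we have
\begin{equation}\label{eq:basic}
r_{k+1}\le\rho r_k+\|\be^k\|,\qquad\|\be^k\|\le4M\max_{\sigma_k\le\ell\le k}r_\ell^2 .
\end{equation}

In Lemmas~\ref{lem:descent}--\ref{lem:transient} we assume $L\le1$, as in case (a). Write $\cE[s,t):=\sum_{k=s}^{t-1}\|\be^k\|^2$ and $\Delta_k:=F(\prm^k)-F(\prm^\star)$. For an integer $w\ge1$, which will be a bound on the delays, define
\[
\Psi_w(t):=\max_{\bp}\Big\{F(\prm^t)-F(\bp)-\frac{\|\prm^t-\bp\|^2}{6w}\Big\}.
\]
Let $\bp_t$ be the maximizer, $\bu_t:=\grd F(\bp_t)$ and $\delta_t:=B_F(\prm^t,\bp_t)$. These also depend on $w$, and
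\begin{equation}\label{eq:prox}
\prm^t-\bp_t=3w\bu_t,\qquad\Psi_w(t)=\delta_t+\tfrac{3w}2\|\bu_t\|^2 .
\end{equation}

\begin{Lemma}\label{lem:descent}
For all integers $s,t\ge0$ and $w,n\ge1$,
\begin{gather}
\Psi_w(t+1)\le\Psi_w(t)-\frac{\delta_t}{3w}+\|\be^t\|^2,\label{eq:descent}\\
\Psi_w(t)\le\min\{\Delta_t,\ \tfrac{3w}2\|\grd F(\prm^t)\|^2\},\qquad\Psi_{2w}(t)\le2\Psi_w(t),\label{eq:psi}\\
\Delta_{s+n}\le\frac{r_s^2}n+\frac32\cE[s,s+n),\qquad
\sum_{k=s+n}^{s+2n-1}\|\grd F(\prm^k)\|^2\le\frac{2r_s^2}n+3\cE[s,s+2n).\label{eq:gd}
\end{gather}
\end{Lemma}
The next lemma is the main step. It bounds new errors by a small multiple of the earlier errors and of the quantity $\delta_t$ that is dissipated in \eqref{eq:descent}. Put
\[
U_w(t):=\delta_t+\cE[t,t+2w),\qquad V_w(t):=\Psi_w(t)+\cE[t,t+2w)\ \ge\ U_w(t).
\]
\begin{Lemma}\label{lem:window}
Let $0<\eta\le10^{-4}$. If $m_k\le w$ for $t+2w\le k<t+3w$, and $M^2w^3V_w(t)\le\eta^2$, then
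\[
\cE[t+2w,t+3w)\le25\eta\,U_w(t).
\]
\end{Lemma}
Together these lemmas show that the potential $V_w$ decays, so that the delay bound can eventually be doubled.
\begin{Lemma}\label{lem:stage}
Let $0<\eta\le10^{-4}$, and let $T\ge4w$ be an integer. Suppose that $m_k\le w$ for $s\le k<s+T+4w$, that $V_w(s)\le W$, and that $2M^2w^3W\le\eta^2$. Then
\[
\cE[s+2w,s+T+4w)\le250\eta W,\qquad
V_{2w}(s+T)\le\frac{54w}T\Big(\frac{r_s^2}T+W\Big)+750\eta W .
\]
\end{Lemma}
The condition $Q\Lambda\le c$ leaves enough time between successive doublings.
\begin{Lemma}\label{lem:transient}
If $Q\Lambda\le c:=2\cdot10^{-15}$, there is $k_0\ge0$ such that $r_k\le2\rho^kR$ for all $k\le k_0$, and $Q\rho^{\sigma_{k_0}}\le10^{-6}$.
\end{Lemma}
From then on no bound on the delays is needed.
\begin{Lemma}\label{lem:scalar}
Let A\ref{a4} hold and $\rho\in(0,1)$. Suppose that $y_k\ge0$ and
\begin{equation}\label{eq:scalar}
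y_{k+1}\le\rho y_k+(1-\rho)\max_{\sigma_k\le\ell\le k}y_\ell^2\qquad\text{for all }k\ge0,
\end{equation}
and that $\max_{\sigma_{k_0}\le\ell\le k_0}y_\ell<1$ for some $k_0$. Then $y_k\to0$, and $y_k=\cO(q^{D_k})$ for some $q\in(0,1)$. If $\limsup_km_k/k<1/2$, then $y_k=\cO(\rho^k)$.
\end{Lemma}

By \eqref{eq:basic}, the sequence $y_k:=4Mr_k/\mu$ satisfies \eqref{eq:scalar}. In case (b), $y_0=4Q<1$ and we take $k_0=0$. In case (a), Lemma~\ref{lem:transient} gives $y_\ell\le8\cdot10^{-6}$ for $\sigma_{k_0}\le\ell\le k_0$. Parts 1 and 2 now follow from Lemma~\ref{lem:scalar}.

For part 3, suppose that $k\ge k_0$ and $r_\ell\le3\rho^\ell R$ for all $\ell\le k$. By \eqref{eq:basic} and $\rho\ge1/2$,
\[
\rho^{-k-1}r_{k+1}\le2R+72MR^2\sum_{\ell=k_0}^k\rho^{\ell-2m_\ell}\le2R+72R\Big(16Q\rho^{k_0}+\frac1{100}\Big)\le3R .
\]
Here we used $\rho^{-2m_\ell}\le16$ for the terms with $\mu m_\ell\le1$, and the hypothesis for the others. Part 3 follows by induction.

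\section{Worst-Case Examples}
This section proves Theorem~\ref{thm:lower}. We write $x_k$ for the scalar iterates.

\subsection{A persistent oscillation}
Rescale so that $\gamma=L=1$ and $\mu\le1/(66N)$. The terms defining $\bar\Lambda$ increase for $k\le66N$. We can therefore choose $n\ge66N$ whose term $\bar\Lambda_n$ is at least $0.95\bar\Lambda$. Put $m:=\bar m_n\ge66N$ and $b:=\lfloor\min\{m,1/\mu\}/11\rfloor\ge6N$. Since $\frac12\min\{1,\mu m\}\le1-\rho^m\le\min\{1,\mu m\}$,
\begin{equation}\label{eq:b}
\frac{1-\rho^m}{13\mu}\le b\le\frac{1-\rho^m}\mu .
\end{equation}
Let $\phi(x)=2x/b-x|x|/b^2$ for $|x|\le b$, and $\phi(x)={\rm sign}(x)$ otherwise. Define
\[
f_i'(x)=\mu x+\tfrac N{N-1}\phi(x)\quad(i<N),\qquad f_N'(x)=\mu x .
\]
Then $\theta^\star=0$ and $\mu\le F''\le\mu+2/b\le1$, and A\ref{a1} holds with $\LH=4/b^2$. The substitution $f_i\mapsto s^2f_i(\cdot/s)$, $x_0\mapsto sx_0$ gives any other value of $\LH$ and preserves $\mu$, $L$ and $Q$.

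Put $T:=n-m+N\le n$ and $x_0:=\rho^{-T}(b+(1-\rho^T)/\mu)$. By \eqref{eq:b} and $\rho^{-N}\le2$,
\[
Q=\frac{4x_0}{\mu b^2}\le\frac{16\rho^{m-n}(1-\rho^n)}{\mu^2b^2}\le\frac{16\cdot169}{\bar\Lambda_n}\le\frac{3000}{\bar\Lambda}.
\]
Activate the agents cyclically for $k<T$. All components are quadratic on $[b,\infty)$, so $x_{k+1}=\rho x_k-1$ during this time, and $x_T=b$.

Now suppose that the iterate is in $[b,3b]$ and that the anchors of the agents $i<N$ are at least $b$. Activate agent $N$ until the iterate is at most $-2b$. The recursion is still $x_{k+1}=\rho x_k-1$, and each step has length between $8/11$ and $14/11$. So this takes at most $7b$ steps and ends in $(-2b-2,-2b]$. Then activate agents $1,\dots,N-1$ once each. Each of these steps has length at most $\mu|x_k|+1+\frac{2N}{N-1}\le6$, so the iterates stay in $[-3b,-b]$. We have reached the mirror image of the starting situation, and we repeat forever. The iterates do not converge.

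For $k\le T$ we have $m_k\le\min\{k,N\}\le\bar m_k$. For $k\ge T$ we have $m_k\le7b+N\le m$ and $\sigma_k\ge T-N=n-m$. Hence $m_k\le\min\{m,\,m-(n-k)\}\le\bar m_k$, because $\{\bar m_k\}$ has increments $0$ or $1$. This proves part 1.

\subsection{One problem for all activation sequences}
Choose $\mu$ so that $\nu:=\gamma\mu=1/(200N^2)$. Let all components equal $f$, where $f'(0)=0$ and $f''(x)=\mu(1+2\min\{1,\max\{x,0\}\})$. Thus $L=3\mu$. As long as the iterates lie in $[0,1]$,
\begin{equation}\label{eq:ex}
x_{k+1}=x_k-\nu\Big[x_k+x_k^2+(x_k-a_{i_k}^k)^2-\frac1N\sum_i(x_k-a_i^k)^2\Big],
\end{equation}
where $a_i^k$ is the anchor of agent $i$. We claim that
\begin{equation}\label{eq:inv}
0<x_k\le1\quad\text{and}\quad x_k\ge(a_i^k)^2/(32N)\quad\text{for all }i\text{ and }k.
\end{equation}
This is clear for $k=0$. Suppose it holds up to $k$. For $\ell\le k$ we then have $(x_\ell-a_i^\ell)^2\le32Nx_\ell$, so
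\begin{equation}\label{eq:slow}
\Big(1-\frac1{4N}\Big)x_\ell\le x_{\ell+1}\le(1-\nu)x_\ell+\nu\le1 .
\end{equation}
Fix $i$, and let $\tau=\tau_i^k$ and $a=x_\tau$. Let $t$ be the last index in $[\tau,k]$ with $x_t\ge a^2/(16N)$. Consider a step $\ell\in(t,k]$ whose agent has already been active in $(t,\ell)$. Each of the three positive terms in the bracket of \eqref{eq:ex} is at most $a^2/(16N)$, while $(x_\ell-a)^2/N\ge a^2/(4N)$. So $x_{\ell+1}\ge x_\ell$. At most $N+1\le2N$ steps in $[t,k]$ are not of this kind. By \eqref{eq:slow}, $x_{k+1}\ge(1-\frac1{4N})^{2N}x_t\ge a^2/(32N)$. This proves \eqref{eq:inv}.

It follows that $x_{k+1}\ge x_k/2\ge x_{\sigma_k}^2/(64N)$. Hence $Y_k:=\log(64N/x_k)$ satisfies $Y_{k+1}\le\min\{Y_k+\log2,\,2Y_{\sigma_k}\}$. By induction $Y_k\le Y_0D_k$, which proves part 2.

\subsection{A resisting oracle}
Activate agent 1 at the times $t_j=\lceil(1-\alpha)^{-j}\rceil$, $j\ge1$, and the other agents cyclically at the remaining times. Since $t_{j+1}-t_j\ge2$ and $t_j\ge(1-\alpha)t_{j+1}-1$, we have $m_k\le\alpha k+2N$. Also $2^j\le t_j^p$.

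Fix a smooth function $\chi$ that is supported in $(-1,1)$, equals $1$ on $[-\frac12,\frac12]$, and has integral zero. Let $\zeta\le1/6$, $z_0=0$ and $h_0=1$. Given $\xi_1,\xi_2,\ldots\in\{-1,0,1\}$, define
\[
h_j=\zeta h_{j-1}^2,\quad z_j=z_{j-1}+2\xi_jh_j,\quad I_j=(z_j-h_j,z_j+h_j),\quad
\phi_j(x)=2\xi_jh_j\,\chi\Big(\frac{x-z_{j-1}}{h_{j-1}}\Big).
\]
The interval $I_j$ lies in the middle half of $I_{j-1}$, so the derivatives $\phi_j'$ are nonzero on disjoint sets. Thus $\phi:=\sum_j\phi_j$ is continuously differentiable, $|\phi'|\le2\zeta\|\chi'\|_\infty$, and $\phi'$ is $2\zeta\|\chi''\|_\infty$-Lipschitz. Let
\[
f_1(x)=\frac{x^2}2-N\int_{-\infty}^x\phi,\qquad f_i(x)=\frac{x^2}2\quad(i\ge2).
\]
If $\zeta$ is small in terms of $N$, then A\ref{a1}--A\ref{a3} hold with $\mu=1/2$ and $L=3/2$, and $Q<1/4$. The point $z=\lim z_j$ lies in the closed middle half of every $I_j$ and satisfies $\phi(z)=z$. So $\theta^\star=z$.

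We choose the $\xi_j$ in order. Outside $I_j$, the values of $f_1,f_1',f_1''$ depend only on $\xi_1,\dots,\xi_j$. Note that $\theta^0\notin I_0$. Suppose that the query at time $t_\ell$ lies outside $I_\ell$ for every $\ell<j$. Then $\xi_1,\dots,\xi_{j-1}$ determine both the query at time $t_j$ and the estimate held just before it. The three candidates for $I_j$ are disjoint, so we can choose one that contains neither point. The error of that estimate is at least $h_j/2=\zeta^{2^j-1}/2\ge\zeta^{t_j^p}$. This proves part 3.

\section{Conclusions}
The effect of delays on SUCAG is described by the two quantities in \eqref{eq:Lambda}. The method converges from a ball of radius of order $\mu/(\LH\Lambda)$, and in the worst case it has of order $D_k$ correct digits at iteration $k$. It keeps the full gradient rate under delays up to any fraction below one half of the elapsed time, and no deterministic second-order method converges linearly in the worst case above one half. We have shown the radius to be optimal for $\gamma=1/L$ when both $\kappa$ and the permitted delays are at least $66N$. The remaining regimes and the best value of $c$ are left open.

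\appendix
\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}
Put $h=3w$, $\bx=\prm^t$, $\bp=\bp_t$ and $\bu=\bu_t$. The function $G:=B_F(\cdot,\bp)$ is convex and nonnegative. It has the $1$-Lipschitz gradient $\grd F-\bu$, and $G(\bp)=0$, $G(\bx)=\delta_t$.

We have $\Psi_w(t)=F(\bx)-F_h(\bx)$, where $F_h(\bx):=\min_\by\{F(\by)+\|\bx-\by\|^2/(2h)\}$ is the Moreau envelope. It is convex and $\grd F_h(\bx)=\bu$. Hence
\[
\Psi_w(t+1)-\Psi_w(t)\le G(\prm^{t+1})-G(\bx).
\]
Let $\bv=\grd G(\bx)+\be^t$. By \eqref{eq:prox},
\[
\prm^{t+1}=\bx-\bu-\bv=\tfrac1h\,\bp+\big(1-\tfrac1h\big)\big(\bx-\tfrac h{h-1}\bv\big).
\]
Convexity, smoothness and $h\ge3$ give
\[
G(\prm^{t+1})\le\big(1-\tfrac1h\big)\delta_t-\langle\grd G(\bx),\bv\rangle+\tfrac34\|\bv\|^2
=\big(1-\tfrac1h\big)\delta_t+\langle\be^t,\bv\rangle-\tfrac14\|\bv\|^2 .
\]
The last two terms sum to at most $\|\be^t\|^2$. This proves \eqref{eq:descent}.

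The first bound in \eqref{eq:psi} follows from $F(\bp)\ge F(\prm^\star)$ and $F(\bp)\ge F(\bx)+\langle\grd F(\bx),\bp-\bx\rangle$. For the second, let $\bp'$ be the maximizer for $\Psi_{2w}(t)$. Testing $(\bx+\bp')/2$ in the definition of $\Psi_w(t)$ and using convexity gives $\Psi_w(t)\ge\frac12\Psi_{2w}(t)$.

For \eqref{eq:gd}, the standard inequalities for a convex function with $1$-Lipschitz gradient give
\begin{equation}\label{eq:two}
\|\prm^k-\grd F(\prm^k)-\prm^\star\|^2\le r_k^2-2\Delta_k,\qquad
\Delta_{k+1}\le\Delta_k-\tfrac12\|\grd F(\prm^k)\|^2+\tfrac12\|\be^k\|^2 .
\end{equation}
The first, with the triangle inequality and induction on $k$, yields
\[
\Big(r_k^2+2\sum_{\ell=s}^{k-1}\Delta_\ell\Big)^{1/2}\le r_s+\sum_{\ell=s}^{k-1}\|\be^\ell\| .
\]
Taking $k=s+n$ gives $\min_{s\le\ell<s+n}\Delta_\ell\le r_s^2/n+\cE[s,s+n)$. Now sum the second inequality in \eqref{eq:two}, first from the minimizing index to $s+n-1$, and then from $s+n$ to $s+2n-1$. This gives the two bounds in \eqref{eq:gd}.

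\section{Proof of Lemma~\ref{lem:window}}
We need two properties of the remainders. With $\bv=\by-\bx$,
\[
E_i(\by,\bx)=\int_0^1\big(\grd^2f_i(\bx+s\bv)-\grd^2f_i(\bx)\big)\bv\,ds .
\]
Changing first the vector and then the matrix in the integrand shows that, if $\|\bx-\bx'\|\le Z$ and $\|\by-\by'\|\le Z$, then
\begin{equation}\label{eq:lip}
\|E_i(\by,\bx)-E_i(\by',\bx')\|\le MZ\big(\|\by-\bx\|+2\|\by'-\bx'\|\big).
\end{equation}
The second property is the inequality of~\cite[Lemma 5.1]{zhang}:
\begin{equation}\label{eq:self}
\|E_i(\by,\bx)\|^2\le4M\|\by-\bx\|\,B_{f_i}(\by,\bx).
\end{equation}
Indeed, for fixed $\bv$ the function $\psi(\bx)=B_{f_i}(\bx+\bv,\bx)$ is nonnegative. Its gradient $E_i(\bx+\bv,\bx)$ is $2M\|\bv\|$-Lipschitz, so $\|\grd\psi\|^2\le4M\|\bv\|\psi$.

Write $U=U_w(t)$, $V=V_w(t)$ and $I=[t+2w,t+3w)$. Since $m_{t+2w}\le w$, every agent is active in $[t+w,t+2w)$, and so $N\le w$. We compare the iterates with the points
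\[
\by^k:=\prm^t-(k-t)\bu_t,\qquad t\le k\le t+3w,
\]
which run along the segment from $\prm^t$ to $\bp_t$. For $k\in I$, define $\hat\be^k$ by the formula in \eqref{eq:err} with every $\prm^\ell$ replaced by $\by^\ell$.

\emph{Errors along the segment.} Let $\varphi_i(s)=f_i(\prm^t-s\bu_t)$, so that $\varphi_i''\ge0$. Integration by parts gives
\[
\frac1N\sum_i\int_0^{3w}s\varphi_i''(s)\,ds=B_F(\prm^t,\bp_t)=\delta_t .
\]
Let $k\in I$ and $\tau=\tau_i^{k-1}$. Since $k-\tau\le w\le\tau-t$,
\[
B_i^k:=B_{f_i}(\by^k,\by^\tau)=\int_{\tau-t}^{k-t}(k-t-s)\varphi_i''(s)\,ds\le\int_{\tau-t}^{k-t}s\varphi_i''(s)\,ds .
\]
Therefore $\frac1N\sum_iB_i^k\le\delta_t$ for each $k\in I$. The intervals between successive activations of one agent do not overlap, so also $\sum_{k\in I}B_{i_k}^k\le N\delta_t\le w\delta_t$. By \eqref{eq:prox}, $\|\by^k-\by^\tau\|\le w\|\bu_t\|\le\sqrt{wV}$. Now \eqref{eq:self} gives
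\begin{equation}\label{eq:line}
\sum_{k\in I}\|\hat\be^k\|^2\le8M\sqrt{wV}\sum_{k\in I}\Big(B_{i_k}^k+\frac1N\sum_iB_i^k\Big)\le16M\sqrt{w^3V}\,\delta_t\le16\eta U .
\end{equation}

\emph{Distance from the segment.} Let $\bz^k=\prm^k-\by^k$, and let $G$ be as in Appendix~\ref{app:descent}. Then $\bz^t={\bm0}$ and $\bz^{k+1}=\bz^k-\grd G(\prm^k)-\be^k$. We have
\[
\langle\grd G(\prm^k),\bz^k\rangle\ge G(\prm^k)-G(\by^k),\qquad\|\grd G(\prm^k)\|^2\le2G(\prm^k),\qquad G(\by^k)\le\delta_t .
\]
So $\|\bz^{k+1}\|\le(\|\bz^k\|^2+2\delta_t)^{1/2}+\|\be^k\|$. By induction and the Cauchy--Schwarz inequality, for $t\le k\le t+3w$,
\begin{equation}\label{eq:dev}
\|\bz^k\|\le\sqrt{2(k-t)\delta_t}+\sum_{\ell=t}^{k-1}\|\be^\ell\|\le3\sqrt{w(\delta_t+\cE[t,k))} .
\end{equation}

\emph{Induction.} Let $k\in I$ and suppose that $\cE[t+2w,k)\le25\eta U$, which is trivial for $k=t+2w$. By \eqref{eq:dev}, $\|\bz^\ell\|\le Z:=4\sqrt{wU}$ for $t\le\ell\le k$. For $\ell\in I$ with $\ell\le k$, the iterate $\prm^\ell$ is then within $\sqrt{wV}+2Z\le9\sqrt{wV}$ of each anchor. By \eqref{eq:lip},
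\[
\|\be^\ell-\hat\be^\ell\|\le2MZ\cdot11\sqrt{wV}\le88\eta\sqrt{U/w}.
\]
With \eqref{eq:line} and Minkowski's inequality, this gives
\[
\cE[t+2w,k+1)^{1/2}\le(4\sqrt\eta+88\eta)\sqrt U\le5\sqrt{\eta U},
\]
which completes the induction.

\section{Proof of Lemma~\ref{lem:stage}}
Let $s\le b\le s+T+w$, and suppose that $V_w(t)\le2W$ for $s\le t\le b$. This holds for $b=s$. Lemma~\ref{lem:window} applies to each such $t$. Put $X=\cE[s+2w,b+3w)$, and note that $\Psi_w(s)+\cE[s,b+3w)\le W+X$. By \eqref{eq:descent}, and by counting terms,
\[
\sum_{t=s}^b\delta_t\le3w(W+X),\qquad\sum_{t=s}^b\cE[t,t+2w)\le2w(W+X).
\]
Consider the windows $[t+2w,t+3w)$ for $s\le t\le b$. Every index counted in $X$ lies in the first window, in the last, or in exactly $w$ of them. Hence
\[
X\le25\eta\Big(U_w(s)+U_w(b)+\frac1w\sum_{t=s}^bU_w(t)\Big)\le25\eta(9W+5X),
\]
and so $X\le250\eta W$. By \eqref{eq:descent}, $V_w(b+1)\le\Psi_w(s)+\cE[s,b+1+2w)\le W+X\le2W$. The induction thus reaches $b=s+T+w$, which proves the first claim.

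Keep this last value of $X$, and let $n=\lfloor T/2\rfloor\ge\max\{2w,T/3\}$. Since $\cE[s,s+2n)\le2W$, \eqref{eq:gd} gives an index $t\in[s+2w,s+T)$ with
\[
\|\grd F(\prm^t)\|^2\le\frac{18}T\Big(\frac{r_s^2}T+W\Big).
\]
By \eqref{eq:descent} and \eqref{eq:psi},
\[
V_{2w}(s+T)\le2\Psi_w(s+T)+X\le2\Psi_w(t)+3X\le3w\|\grd F(\prm^t)\|^2+3X .
\]
This proves the second claim.

\section{Proof of Lemma~\ref{lem:transient}}
If $Q\le10^{-6}$, take $k_0=0$. Assume from now on that $Q>10^{-6}$. Let $P=10^3$ and $\varepsilon=10^{-11}$, so that $c=\varepsilon/(5P)$. Since $MR=Q\mu\le Q\Lambda\le c$, we have $\mu\le1/2$, and thus $\mu\le\lambda\le2\mu$. Put $w_0=\lceil\varepsilon/(MR)\rceil$ and $a=P\lambda w_0$. Then
\begin{equation}\label{eq:a}
\varepsilon\le MRw_0\le2\varepsilon,\qquad a\le4P\varepsilon/Q\le0.04 .
\end{equation}

\emph{The stages.} Let $J$ be the largest integer with $2^Ja\le1$. Define
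\[
w_j=2^jw_0,\quad a_j=4^ja,\quad s_j=\Big\lceil\frac{\log(1+a_j)}\lambda\Big\rceil,\quad
n_j=\frac{a_j}{\lambda(1+a_j)},\quad W_j=\frac{R^2}{8^jw_0},
\]
and $T_j=s_{j+1}-s_j$. Let $0\le j\le J$. We have $\log\frac{1+a_{j+1}}{1+a_j}=\log(1+3\lambda n_j)\in[\lambda n_j\log4,\,3\lambda n_j]$. Therefore
\begin{equation}\label{eq:T}
\frac{n_j}{w_j}=\frac P{2^{-j}+2^ja}\ge\frac P2,\qquad n_j\le T_j\le4n_j .
\end{equation}
Since $\lambda w_j\le\min\{1,a_j\}/P$, every $k\le s_{j+1}+4w_j$ satisfies
\begin{equation}\label{eq:rho}
\rho^{-k}\le(1+4a_j)e^{5\lambda w_j}\le1+5a_j .
\end{equation}
The definition of $\Lambda$ gives $\lambda^2m_k^2\le\Lambda(\rho^{-k}-1)$, and $\Lambda\le c\lambda/(MR)$. Hence, for the same $k$,
\begin{equation}\label{eq:m}
m_k^2\le\frac{5ca_j}{\lambda MR}=\frac{4^jw_0\varepsilon}{MR}\le w_j^2 .
\end{equation}
Let $S(k)=\sum_{\ell<k}\rho^{-\ell-1}\|\be^\ell\|$. By \eqref{eq:basic}, $r_k\le\rho^k(R+S(k))$, so our aim is to keep $S(k)\le R$.

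\emph{The first iterations.} We have $Pw_0/2\le s_0\le Pw_0$. For $k<s_0+2w_0\le2Pw_0$, we have $\rho^{-k-1}\le e^{2a}\le2$. Also $\|\be^k\|\le16MR^2$ as long as $r_0,\dots,r_k\le2R$. By induction on $k$ and \eqref{eq:a},
\[
S(s_0+2w_0)\le128P\varepsilon R\le R/2,\qquad\cE[0,s_0+2w_0)\le2048P\varepsilon^2W_0\le W_0/4 .
\]
By \eqref{eq:psi} and \eqref{eq:gd}, $V_{w_0}(s_0)\le R^2/s_0+\frac32\cE[0,s_0+2w_0)\le W_0$.

\emph{Induction over the stages.} We claim that for $0\le j\le J+1$,
\begin{equation}\label{eq:claim}
V_{w_j}(s_j)\le W_j,\qquad S(s_j+2w_j)\le\frac R2+0.04R\sum_{\ell<j}\sqrt{2^{-\ell}+2^\ell a}.
\end{equation}
The sum is at most $2/(1-2^{-1/2})<7$, so \eqref{eq:claim} implies $S(s_j+2w_j)\le R$. The case $j=0$ was just proved. Assume \eqref{eq:claim} for some $j\le J$. Then $r_{s_j}\le2R/(1+a_j)$, and \eqref{eq:T} gives
\[
\frac{w_jr_{s_j}^2}{T_j^2}\le w_j\Big(\frac{2R\lambda}{a_j}\Big)^2=\frac{4W_j}{P^2},\qquad\frac{w_j}{T_j}\le\frac2P .
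\]
Apply Lemma~\ref{lem:stage} with $(w,s,T,W)=(w_j,s_j,T_j,W_j)$ and $\eta=3\varepsilon$. Its hypotheses hold by \eqref{eq:T}, by \eqref{eq:m}, and because $2M^2w_j^3W_j=2(MRw_0)^2\le\eta^2$. We obtain
\[
V_{w_{j+1}}(s_{j+1})\le\Big(\frac{216}{P^2}+\frac{108}P+750\eta\Big)W_j\le\frac{W_j}8=W_{j+1}.
\]
The interval $[s_j+2w_j,\,s_{j+1}+2w_{j+1})$ has length at most $5n_j$, and the lemma bounds its sum of squared errors by $750\varepsilon W_j$. By \eqref{eq:rho} and the Cauchy--Schwarz inequality, it adds to $S$ at most
\[
5(1+a_j)\sqrt{3750\,\varepsilon n_jW_j}=5R\sqrt{3750P\varepsilon(2^{-j}+2^ja)}\le0.04R\sqrt{2^{-j}+2^ja}.
\]
This proves \eqref{eq:claim}.

Take $k_0=s_{J+1}$. Then $r_k\le2\rho^kR$ for $k\le k_0$. By \eqref{eq:m} and \eqref{eq:T}, $\sigma_{k_0}\ge s_J$. Since $2^Ja>1/2$, we have $a_J>1/(4a)$. With \eqref{eq:a} this gives $Q\rho^{\sigma_{k_0}}\le4aQ\le16P\varepsilon\le10^{-6}$.

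\section{Proof of Lemma~\ref{lem:scalar}}
Let $y_*<1$ be the maximum in the hypothesis. Since $\sigma_k$ is non-decreasing, induction gives $y_k\le y_*$ for all $k\ge\sigma_{k_0}$. By \eqref{eq:scalar} and A\ref{a4}, $\bar y=\limsup_ky_k$ satisfies $\bar y\le\bar y^2$. So $\bar y=0$.

The sequence $D_k$ is non-decreasing. Indeed, $D_1=2$, and by induction $D_k\le2D_{\sigma_{k-1}}\le2D_{\sigma_k}$. Choose $k_1$ such that $y_\ell\le1/4$ for $\ell\ge\sigma_{k_1}$. Choose $q\in[2\rho/(1+\rho),1)$ with $q^{D_{k_1}}\ge1/2$. Then $y_\ell\le\frac12q^{D_\ell}$ for $\sigma_{k_1}\le\ell\le k_1$. If this bound holds up to some $k\ge k_1$, then
\[
y_{k+1}\le\frac\rho2q^{D_k}+\frac{1-\rho}4q^{2D_{\sigma_k}}\le\frac12q^{D_{k+1}}\Big(\frac\rho q+\frac{1-\rho}2\Big)\le\frac12q^{D_{k+1}} .
\]
So it holds for all $k\ge k_1$.

Finally, suppose that $\sigma_k\ge\beta k$ for all large $k$, where $\beta>1/2$. By \eqref{eq:Dk}, $y_k=\cO(q^k)$ for some new $q\in(0,1)$. Then \eqref{eq:scalar} gives $y_{k+1}\le\rho y_k+\cO(q^{2\beta k})$. If $q^{2\beta}<\rho$, summing gives $y_k=\cO(\rho^k)$. Otherwise $q^{\beta+1/2}>q^{2\beta}\ge\rho$, and summing gives $y_k=\cO(q^{(\beta+1/2)k})$. We may then replace $q$ by $q^{\beta+1/2}$. Since $\beta+1/2>1$, the first case occurs after finitely many replacements.

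\section{Explicit Step Sizes and Rates}\label{app:step}
\emph{Proof of \eqref{eq:profiles}.} Since $\Lambda\le1$, we may assume $\gamma\mu\le1/2$, so that $\lambda\le2\gamma\mu$. Put $t=\lambda k$ and $v=\lambda m_k\le t$. The $k$th term in \eqref{eq:Lambda} is at most
\[
\min\{1,\ v,\ v^2(1+1/t)e^{v-t}\}.
\]
If $v\le\beta t^a$ with $a\in[1/2,1]$, this is $\cO(\beta^2)$. That is trivial for $\beta>1/2$. For $\beta\le1/2$, we have $v\le(1+t)/2$, and the term is at most $\beta^2t^{2a-1}(1+t)e^{(1-t)/2}$.

Taking $\beta=(\lambda K)^{1-a}$ gives the second line of \eqref{eq:profiles}. The first line reduces to $a=1/2$, because $\min\{k,K^{1-a}k^a\}\le\sqrt{Kk}$ for $a\le1/2$. In the third line, each $k$ satisfies $v\le2\lambda K$ or $v\le2\alpha t$.

\emph{Proof of \eqref{eq:step}.} For small $c'$, \eqref{eq:profiles} gives $Q\Lambda\le c$, and also $\gamma\mu K\le1/4$. If $\gamma\mu m_k>1$, then $k>1/(\gamma^2\mu^2K)$, and so $m_k\le k/4$. The sum in Theorem~\ref{thm:main}(3) is therefore at most
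\[
\sum_{k>1/(\gamma^2\mu^2K)}\rho^{k/2}\le\frac2{\gamma\mu}e^{-1/(2\gamma\mu K)}\le4K .
\]
Its hypothesis holds once $c'\le1/400$.

\emph{Proof of \eqref{eq:Dk}.} Let $A=(K+1)/\alpha$, so that $\sigma_k+A\ge(1-\alpha)(k+1+A)$. The function $g(k)=(1+k/A)^p$ satisfies $g(0)=1$ and $g(k+1)\le g(k)+1$. Since $2(1-\alpha)^p\ge1$, it also satisfies $g(k+1)\le2g(\sigma_k)$. By induction, $D_k\ge g(k)$ for all $k$.

\end{document}
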